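# A SHARP STORAGE THRESHOLD FOR SUPERLINEAR CONVERGENCE WITH A FIXED NUMBER OF HESSIAN-VECTOR PRODUCTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subspace Newton methods save Hessian-vector products, and limited-memory methods save storage. We determine how far both savings can go before superlinear convergence is lost. Suppose that each iteration evaluates one gradient and $s$ Hessian-vector products in dimension $n$. Then Q-superlinear convergence on all smooth strongly convex $C^2$ functions requires

$$\frac{n^2}{2(s+1)}+O(n)$$

stored real numbers, and this many suffice. The same threshold holds for quadratics, and for functions with Lipschitz Hessian, if the method must tolerate vanishing relative errors in its oracle. The lower bound covers every randomized method with a semialgebraic, possibly discontinuous, step rule. It allows infinite precision and arbitrary updates of the memory. The matching method is deterministic and globally convergent, and it needs no low-rank assumption. In particular, gradient-only methods need essentially a full symmetric matrix, whereas $\sqrt n$ products per iteration reduce the requirement to about $n^{3/2}/2$ numbers.

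## 1 INTRODUCTION

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ belongs to the class $\mathcal F$ of $C^2$ functions with $\mu I\preceq\nabla^2f\preceq LI$, and $0<\mu<L$. Near the minimizer $x_*$, Newton's method converges Q-superlinearly: $\|x_{k+1}-x_*\|/\|x_k-x_*\|\to0$. Continuity of the Hessian is enough for this, and the property survives relative errors that tend to zero (Dennis & Moré, 1974; Dembo et al., 1982).

There are two standard ways to pay for such a rate. Conjugate gradients needs only $O(n)$ storage, but takes up to $n$ Hessian-vector products (HVPs) per Newton step. Quasi-Newton methods take few HVPs or none, but store a dense matrix.

**Prior work on reducing the cost of superlinear convergence** Randomized subspace Newton methods use a small, fixed number of HVPs (Gower et al., 2019; Hanzely et al., 2020). Their local rate is in general only linear (Fuji et al., 2025). The anchored method ARS-RN (Anonymous, 2027), which prompted this work, carries one approximate Newton direction between iterations and refines it by randomized Kaczmarz steps. It is proved to be superlinear when the number of these steps grows logarithmically. For inner sketches with $r$ rows, the contraction constant in that analysis is at most $r/n$. The prescribed schedule therefore uses at least $4(n-r)\log(k+1)$ HVPs at iteration $k$.

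With a dense matrix, greedy and randomized quasi-Newton updates have explicit superlinear rates (Rodomanov & Nesterov, 2021; Lin et al., 2022; Kumada et al., 2026). The standard guarantee for L-BFGS is linear (Liu & Nocedal, 1989). Superlinear variants need enough pairs to reproduce the full update (Berahas et al., 2022), or a structural assumption on the Hessian approximation error (Gao et al., 2023).

**A limitation of existing lower bounds** The bound of Fuji et al. (2025) concerns purely random subspaces. Matrix-vector lower bounds (Braverman et al., 2020; Dereziński et al., 2026) concern a matrix about which nothing has yet been learned. Memory–query bounds for convex optimization (Marsden et al., 2022; Menart et al., 2026) count bits and use nonsmooth objectives. None of them constrains a method that has had unlimited time to compress the Hessian into a few exact vectors. We therefore ask:

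> *How much must a method remember to converge superlinearly with $s$ Hessian-vector products per iteration?*

**Contributions of this work** For $0\le s<n$, define

$$\tau=\tau(n,s):=\sum_{j\ge1}\big(n-j(s+1)\big)_+ .$$

We prove that the answer lies between $\tau-2$ and $\tau+O(n)$, with an absolute implied constant. To evaluate $\tau$, split $n$ into integers $n_1,\dots,n_{s+1}$ that differ by at most one. Then $(n-j(s+1))_+=\sum_i(n_i-j)_+$, and hence

$$\tau=\sum_{i=1}^{s+1}\binom{n_i}{2},\qquad \frac{n^2}{2(s+1)}-\frac n2\le\tau\le\frac{n^2}{2(s+1)}. \tag{2}$$

The upper bound (Theorem 3.1) comes from a block-diagonal preconditioner that leaves only $s+1$ distinct eigenvalues. It is learned in place, without additional HVPs. The lower bound (Theorem 3.2) makes no span, continuity or finite-precision assumption. It holds even when the memory is written with full knowledge of $\nabla^2f(x_*)$.

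Table 1: Cost per iteration and local rate. Here 1 = linear and 1+ = superlinear. The symbol † marks an additional structural assumption.

| Method | HVPs | Numbers kept between iterations | Local |
|---|---|---|---|
| Newton-CG | up to $n$ | $O(n)$ | 1+ |
| Randomized BFGS (Lin et al., 2022) | $O(1)$ | $\Theta(n^2)$ | 1+ |
| LG-BFGS with $m$ pairs (Gao et al., 2023) | $O(m)$ | $O(mn)$ | 1+† |
| RSRNM (Fuji et al., 2025) | $s$ | $O(n)$ | 1 |
| ARS-RN (Anonymous, 2027) | grows like $\log k$ | $O(n)$ | 1+ |
| **Algorithm 1** | any fixed $s$ | $\tau+O(n)$ | 1+ |
| **Every method in Definition 3.1** | $s$ | fewer than $\tau-2$ | not 1+ on all of $\mathcal F$ |

**Notations** We write $e_k:=\|x_k-x_*\|$, $A:=\nabla^2f(x_*)$ and $N:=n(n+1)/2$. The norm $\|\cdot\|$ is Euclidean or spectral, and $|C|$ is the largest absolute entry of a matrix $C$. A run stops when the gradient vanishes, and such a run counts as superlinear. A symmetric matrix is identified with its $N$ upper-triangular entries. Adjoining a vector or matrix to a field means adjoining its entries, and $\operatorname{trdeg}$ denotes transcendence degree.

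## 2 PROPOSED ALGORITHM

Algorithm 1 runs in rounds of two iterations. A round moves from $x$ to $x'$ and then to $x''$. The gradients at these points are $g,g',g''$. Each round is either *safe* or *regular*. The constants $\varepsilon,\gamma\in(0,1)$ are supplied by Lemma 3.1.

---

**Algorithm 1** Block-Memory Newton

**Input:** $x_0,\ s,\ \mu,\ L,\ \varepsilon,\ \gamma$

1. Set $z\leftarrow x_0$ and $C\leftarrow I/L$. Start Algorithm 2 and take its first request $u$. Set $i\leftarrow1$, $p\leftarrow u$, $y\leftarrow0$. Round 1 is safe.
2. **for** $\ell=1,2,\dots$ **do**
3. &emsp; $q\leftarrow p/\|p\|$ (a fixed unit vector if $p=0$)
4. &emsp; **if** the round is safe: $x'\leftarrow z$, $\ x''\leftarrow x'+\|g'\|q/L$, $\ z\leftarrow x'-g'/L$
5. &emsp; **else**: $x'\leftarrow x+\mathrm{Step}(x)+\theta\|g\|q$, $\ x''\leftarrow x'+\mathrm{Step}(x')$
6. &emsp; $\Delta\leftarrow x''-x'$, $\ \alpha\leftarrow p^\top\Delta/\|\Delta\|^2$ (zero if $\Delta=0$)
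7. &emsp; **if** $\|\Delta\|\ge\|g'\|/(2L)$ and $\|p-\alpha\Delta\|\le\|p\|/2$: $\ p\leftarrow p-\alpha\Delta$, $\ y\leftarrow y+\alpha(g''-g')$, $\ \theta\leftarrow1/\ell$
8. &emsp; **else**: $\theta\leftarrow2\theta$
9. &emsp; **if** $\|p\|\le\|u\|/i$: answer the request with $y$, take the next request $u$, and set $i\leftarrow i+1$, $p\leftarrow u$, $y\leftarrow0$
10. &emsp; The next round is safe exactly when this one was regular and either $\|g''\|>\|g\|/2$ or $\theta>1$.
11. &emsp; $x\leftarrow x''$

---

**(i) line 5: The approximate Newton step** Divide the coordinates into blocks of sizes $n_1,\dots,n_{s+1}$. The method stores a symmetric matrix $C=\operatorname{diag}(C_1,\dots,C_{s+1})$. Put $\lambda_j:=\varepsilon^{j-1}$ and $P(C):=\operatorname{diag}(\lambda_jC_j)$. At a point $x$ with gradient $g$ and Hessian $H$, compute

$$d^{(0)}=0,\qquad d^{(j)}=d^{(j-1)}-\lambda_j^{-1}P(C)\big(g+Hd^{(j-1)}\big),\qquad \mathrm{Step}(x):=d^{(s+1)}. \tag{3}$$

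Since $d^{(0)}=0$, this takes $s$ HVPs.

**(ii) line 9: Learning the blocks** For each block $j$, define a linear map $G_j$ blockwise by

$$(G_jw)_i:=\begin{cases}C_i(Aw)_i-\varepsilon^{j-i}w_i,&i<j,\\ (Aw)_j,&i=j,\\ w_i-\varepsilon^{i-j}C_i(Aw)_i,&i>j.\end{cases} \tag{4}$$

Let $\Phi_j(C)$ be the $j$-th diagonal block of $G_j^{-1}$. Algorithm 2 performs the iteration $C_j\leftarrow\Phi_j(C)$ one column at a time. Applying $G_j$ or $G_j^\top$ needs one product with the unknown matrix $A$. Whenever it needs a product $Au$, the routine issues the *request* $u$ and pauses until an approximate answer arrives.

---

**Algorithm 2** Block learner

For sweeps $m=1,2,\dots$, for $j=1,\dots,s+1$, and for each coordinate vector $b$ in block $j$:

1. From $w=0$, take $m$ steps of $w\leftarrow w-\gamma^2G_j^\top(G_jw-b)$.
2. Clip the entries of $w_j$ to $[-2/\mu,2/\mu]$. Write them into the row and column of $C_j$ that correspond to $b$.

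---

**(iii) lines 5–9: Answering requests from secant pairs** All $s$ HVPs are spent on (3), so requests are answered from gradient differences. The vector $p$ is the part of the request still unanswered. The perturbation $\theta\|g\|q$ steers the following step $\Delta$ toward the line through $p$. We call a round *successful* if the test in line 7 holds. The amplitude $\theta$ doubles until a success occurs.

**(iv) lines 4 and 10: Safeguard** A safe round returns to a sequence of gradient descent points and supplies a finite difference along $p$.

**Computational cost.** By (2), the blocks hold $\sum_in_i(n_i+1)/2=\tau+n$ numbers. Everything else, including workspace, takes $O(n)$ numbers. An iteration uses one gradient, at most $s$ HVPs and $O(n^2)$ arithmetic operations.

## 3 THEORETICAL CONVERGENCE ANALYSIS

### 3.1 Superlinear convergence

We allow the oracle to be inexact.

**Assumption 3.1.** We have $f\in\mathcal F$. At $x_k$, the oracle supplies a value $\varphi_k$, a vector $g_k$, and products with a symmetric matrix $H_k$, where

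$$|\varphi_k-f(x_k)|\le\nu_ke_k^2,\qquad\|g_k-\nabla f(x_k)\|\le\nu_ke_k,\qquad\|H_k-\nabla^2f(x_k)\|\le\nu_k .$$

Here $\nu_k\le\mu/2$, and $\nu_k\to0$ whenever $x_k\to x_*$.

We call such an oracle *asymptotically exact*. The exact oracle has $\nu_k=0$.

The first lemma identifies the blocks to be learned. Let $C_j^0$ be the last diagonal block of the inverse of the submatrix of $A$ formed by the first $j$ blocks. Put $r:=1/(2nL)$. Among symmetric block-diagonal matrices, define

$$\mathcal N_j:=\{C:\ |C|\le2/\mu,\ \ |C_i-C_i^0|\le r\text{ for all }i<j\},\qquad 1\le j\le s+2 .$$

**Lemma 3.1.** *There are $\varepsilon,\gamma\in(0,1)$, depending only on $n,s,\mu,L$, such that the following hold whenever $\mu I\preceq A\preceq LI$.*

*(a) For $j\le s+1$ and $C,C'\in\mathcal N_j$, the singular values of $G_j$ lie in $[\gamma,1/\gamma]$, the matrix $\Phi_j(C)$ is symmetric, and*

$$|\Phi_j(C)-C_j^0|\le r/2,\qquad|\Phi_j(C)-\Phi_j(C')|\le\tfrac12|C-C'| .$$

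*(b) The map $\Phi=\operatorname{diag}(\Phi_j)$ has a unique fixed point $C^*\in\mathcal N_{s+2}$. The matrix $P(C^*)A$ is diagonalizable with eigenvalues $\lambda_1,\dots,\lambda_{s+1}$.*

By (b), recursion (3) returns the exact Newton step when $C=C^*$ and $H=A$. The next lemma shows that the learner finds $C^*$ even if its early answers are poor.

**Lemma 3.2.** *If the $i$-th request $u_i$ of Algorithm 2 receives an answer $y_i$ with $\|y_i-Au_i\|=o(\|u_i\|)$, then $C\to C^*$.*

**Theorem 3.1.** *Under Assumption 3.1, for every $0\le s<n$ and every $x_0$, the iterates of Algorithm 1 converge Q-superlinearly to $x_*$.*

*Proof sketch.* The safeguard gives convergence, and doubling $\theta$ gives infinitely many successes. Lemma 3.2 then applies, so the steps become asymptotically exact. A round can fail only when $\theta$ is at most a constant times the relative error of the step. This forces $\theta\to0$. Complete proofs are in Appendix C.1. □

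### 3.2 Storage lower bound

**Definition 3.1.** An *$(M,s)$-method* begins iteration $k$ at a point $x_k$ with a memory $\sigma_k\in\mathbb R^M$.

(a) It draws a fresh standard Gaussian vector $\omega_k$ of any fixed dimension, and receives $\varphi_k$ and $g_k$.

(b) For $t=1,\dots,s$, it chooses $v_t$ and receives $H_kv_t$. It then chooses $d_k$ and sets $x_{k+1}=x_k+d_k$.

(c) Each $v_t$, and $d_k$, is a fixed semialgebraic function of $\sigma_k$, $\omega_k$ and the answers received so far in this iteration. These functions form the *step rule*.

(d) The next memory $\sigma_{k+1}$ is an arbitrary measurable function of the entire history.

A function is semialgebraic if its graph is a finite Boolean combination of polynomial inequalities. This permits any bounded number of arithmetic operations, comparisons, rational powers, eigendecompositions and exact cubic subproblem solves. Counters and parameter schedules can be kept in the memory. Some restriction like (c) is unavoidable, because an unrestricted rule can unpack a whole matrix from the digits of one number.

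For $\mu I\prec A\prec LI$ and $\delta_0>0$, let

$$\mathcal F(A,\delta_0):=\{f\in\mathcal F:\ \nabla^2f(x_*)=A,\ \ \|\nabla^2f(x)-A\|\le\delta_0\text{ for all }x\}.$$

Let $F$ be the countable field generated by the coefficients that describe the step rule. Call $A$ *generic* if its $N$ entries are algebraically independent over $F$. Almost every $A$ is generic.

The proof extracts a linear solver from a superlinear method and counts its parameters. Limits are recorded in the field ${}^*\mathbb R$ of hyperreal numbers, with standard part $\operatorname{st}$; see Appendix B.

**Definition 3.2.** The matrix $A$ is *$s$-solvable over* a field $K_0\subset\mathbb R$ if there are a symmetric $E$ and a basis $b^1,\dots,b^n$, all with entries in $K_0$, and a nonzero infinitesimal $\delta$, with the following property. Put $H:=A+\delta E$. For each $m$ there are $v_1,\dots,v_{s+1}\in{}^*\mathbb R^n$ such that

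$$v_t\text{ is algebraic over }K_0(\delta,Hv_1,\dots,Hv_{t-1}),\qquad\operatorname{st}v_{s+1}=A^{-1}b^m .$$

**Proposition 3.1.** *Let $A$ be generic. Suppose that an $(M,s)$-method with the exact oracle is almost surely Q-superlinear on every $f\in\mathcal F(A,\delta_0)$. Then $A$ is $s$-solvable over a field $K_0$ with $\operatorname{trdeg}(K_0(A)/K_0)\ge N-M-2$.*

**Proposition 3.2.** *If $A\succ0$ is $s$-solvable over $K_0$, then $\operatorname{trdeg}(K_0(A)/K_0)\le N-\tau$.*

*Proof sketch.* For Proposition 3.1, superlinear iterates jump over most scales. A small modification of $f$ at a skipped scale presents the method with an unforeseen right-hand side and a slightly perturbed Hessian. The perturbation prevents exact answers from being used to decode information hidden in the low-order digits of the memory.

For Proposition 3.2, reconstruct $A$ by solving one system after another. Each solve exposes at most $s+1$ new directions. The product with the last of them follows from $Ax=b$, up to one scalar. The $j$-th solve thus saves at least $n-j(s+1)$ numbers. Complete proofs are in Appendices C.2 and C.3. □

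**Theorem 3.2.** *Fix a step rule with $M<\tau(n,s)-2$, a generic $A$ with $\mu I\prec A\prec LI$, and $\delta_0>0$. Choose any $x_0$, $\sigma_0$ and memory updates, possibly depending on $A$. Then there is $f\in\mathcal F(A,\delta_0)$ on which, with positive probability, the method with the exact oracle is not Q-superlinear.*

*Proof.* Otherwise the two propositions give $N-M-2\le N-\tau$. □

The hard function is fixed before any randomness is drawn, and its condition number can be arbitrarily close to one.

**Corollary 3.1.** *Let $M^*$ be the least $M$ for which some $(M,s)$-method is almost surely Q-superlinear on every instance of one of the following settings:*

*(a) the class $\mathcal F$ with the exact oracle;*

*(b) any subclass of $\mathcal F$ that contains its quadratics, with all asymptotically exact oracles.*

*In both settings, $\tau-2\le M^*\le\tau+O(n)$. Consequently, $M^*=n^2/(2(s+1))+O(n)$.*

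*Proof.* Algorithm 1 performs a bounded number of semialgebraic operations per iteration, so Theorem 3.1 gives both upper bounds. Theorem 3.2 gives the lower bound in (a). For (b), take $\delta_0\le\mu/2$. The exact oracle of the hard function is then an asymptotically exact oracle for its second-order Taylor polynomial at $x_*$. □

**Consequences for existing methods.** For $s=0$ we have $\tau=n(n-1)/2$. Thus L-BFGS with unit steps needs $n/4-O(1)$ curvature pairs to be Q-superlinear on $\mathcal F$, however the pairs are selected or aggregated.

Next, consider ARS-RN with a constant inner budget, using a fixed cubic coefficient or a rational exponent in its quadratic regularizer. Its step satisfies $d^\top H_kd\le-g_k^\top d$. On $\mathcal F(A,\delta_0)$ this gives

$$f(x_k+d)\le f(x_k)+\big(\tfrac12-\delta_0/\mu\big)g_k^\top d ,$$

so its Armijo test accepts every unit step when $\delta_0$ is small. The step rule reads only the warm-started anchor, so $M=n$. By (2), superlinear convergence on $\mathcal F$ requires at least $n^2/(3n+4)-1$ HVPs per iteration. No other way of updating a single anchor avoids this.

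## 4 CONCLUSION

Superlinear convergence with $s$ HVPs per iteration costs $n^2/(2(s+1))+O(n)$ stored numbers. Dense quasi-Newton methods and Newton-CG lie at the two ends of this tradeoff, and every intermediate point is attainable.

The results are asymptotic and concern Q-superlinear, not R-superlinear, convergence. The hard functions have continuous Hessians with no prescribed modulus of continuity. We claim no lower bound when the Hessian is Lipschitz and the oracle is also exact. Algorithm 1 establishes attainability but is not designed for practical use, since (3) can amplify errors by negative powers of $\varepsilon$. Whether a well-conditioned method attains the same threshold remains open.

## A PRIOR WORK ON THE TECHNIQUES

Proposition 3.2 adapts the encoding argument of Yao (1990) for inverting a permutation with advice. Transcendence degree takes the place of description length. The additional difficulty here is that the method is correct only asymptotically, while its advice has infinite precision.

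Eberly et al. (2006) used block Krylov spaces in exact linear algebra to apply an inverse with subquadratic storage and a sublinear number of products. Lemma 3.1 follows a different route. It solves a block multiplicative inverse eigenvalue problem, whose diagonal version goes back at least to Hadeler (1969). Block preconditioners that leave few eigenvalues are familiar for saddle-point systems (Murphy et al., 2000). The inner loop of Algorithm 2 is the classical Landweber iteration.

## B PROPERTIES OF STANDARD PARTS

The ordered field ${}^*\mathbb R$ consists of real sequences modulo a fixed nonprincipal ultrafilter. Finite Boolean combinations of polynomial equations and inequalities that hold for every term also hold for the classes. Positive elements have square roots.

An element $x$ bounded by a real number is *finite*. It is infinitely close to a unique real number $\operatorname{st}x$. The map $\operatorname{st}$ preserves sums and products, and sends a convergent sequence to its limit. For a subfield $\mathcal L\subset{}^*\mathbb R$, the standard parts of its finite elements form a subfield $\operatorname{st}\mathcal L\subset\mathbb R$. We need the following standard fact from valuation theory.

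**Lemma B.1.** *Let $K\subset\mathbb R$ be a field, let $\delta$ be zero or infinitesimal, and let $K(\delta)\subset\mathcal L\subset{}^*\mathbb R$. Then $\operatorname{trdeg}(\operatorname{st}\mathcal L/K)\le\operatorname{trdeg}(\mathcal L/K(\delta))$.*

*Proof.* Suppose that finite elements $x_1,\dots,x_m$ satisfy a nonzero polynomial relation over $K(\delta)$. Clear denominators. If $\delta\ne0$, divide by the largest power of $\delta$ that divides all coefficients in $K[\delta]$. Taking standard parts gives a nonzero relation over $K$ among the $\operatorname{st}x_i$. □

## C PROOFS FOR THEORETICAL CONVERGENCE ANALYSIS

### C.1 Proof of the Superlinear Convergence Result

**Proof of Lemma 3.1.** (a) We have $I/L\preceq C_i^0\preceq I/\mu$. Hence $C_i\succeq I/(2L)$ whenever $C\in\mathcal N_j$ and $i<j$.

First set $\varepsilon=0$ in (4), and suppose only that $C_1,\dots,C_{j-1}$ are invertible. For $b$ supported on block $j$, the equation $G_jw=b$ says that $w_i=0$ for $i>j$ and $(Aw)_i=b_i$ for $i\le j$. Therefore $G_j$ is invertible and $\Phi_j(C)=C_j^0$. In particular, the derivative of $\Phi_j$ with respect to $C$ vanishes at $\varepsilon=0$.

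The pairs $(A,C)$ with $\mu I\preceq A\preceq LI$ and $C\in\mathcal N_j$ form a compact set, and $G_j$ is polynomial in $(A,C,\varepsilon)$. For small $\varepsilon>0$, uniform continuity gives the singular value bounds, the bound $r/2$, and a derivative of norm at most $1/2$ with respect to $|\cdot|$. Since $\mathcal N_j$ is convex, the Lipschitz bound follows.

If all $C_i$ are invertible, the equation $G_jw=b$ is equivalent to $(A-D)w=b$. Here $D$ is block diagonal, with $D_j=0$ and $D_i=\varepsilon^{j-i}C_i^{-1}$ for $i\ne j$. Thus $\Phi_j(C)$ is a diagonal block of the symmetric matrix $(A-D)^{-1}$. Symmetry for the remaining $C$ follows by continuity.

(b) Since $|C_j^0|+r\le2/\mu$, part (a) shows that $\Phi$ is a contraction of $\mathcal N_{s+2}$ into itself. Let $C^*$ be its fixed point. Take $b$ supported on block $j$ and put $w=G_j^{-1}b$. Then $w_j=C_j^*b_j=C_j^*(Aw)_j$. Together with the other rows of (4), this gives

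$$C_i^*(Aw)_i=\varepsilon^{j-i}w_i\quad\text{for all }i,\qquad\text{that is,}\qquad P(C^*)Aw=\lambda_jw .$$

So the eigenspace of $\lambda_j$ has dimension at least $n_j$. The $\lambda_j$ are distinct and $\sum_jn_j=n$, which proves (b). □

**Proof of Lemma 3.2.** Let $\bar\nu_m\to0$ bound the relative errors of the answers during sweep $m$. Consider a solve for block $j$ with $C\in\mathcal N_j$, and put $w^*=G_j^{-1}b$. An exact step contracts $w-w^*$ by the factor $1-\gamma^4$. The two inexact products change the step by $O(\bar\nu_m)(\|w\|+1)$. Since $\|w^*\|\le1/\gamma$,

$$\|w_{\rm new}-w^*\|\le\big(1-\gamma^4+O(\bar\nu_m)\big)\|w-w^*\|+O(\bar\nu_m),$$

with constants independent of $C$. The error after $m$ steps is therefore at most some $\zeta_m\to0$.

Take $m$ so large that $\zeta_{m'}\le r/2$ for all $m'\ge m$. Clipping ensures $C\in\mathcal N_1$ at all times. If $C\in\mathcal N_j$ when block $j$ is processed, every entry written is within $r$ of the corresponding entry of $C_j^0$, and clipping is inactive. Afterwards $C\in\mathcal N_{j+1}$. Hence $C\in\mathcal N_{s+2}$ at the end of sweep $m$, and it stays there.

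In any later sweep $m$, each entry written is within $\frac12|C-C^*|+\zeta_m$ of the corresponding entry of $C^*$. Let $D_m$ be the value of $|C-C^*|$ at the start of that sweep. The error never exceeds $\max\{D_m,2\zeta_m\}$ during the sweep, and every entry is overwritten. Therefore

$$D_{m+1}\le\tfrac12\max\{D_m,2\zeta_m\}+\zeta_m ,$$

and $C\to C^*$. □

**Proof of Theorem 3.1.** Assume that the run does not stop. Assumption 3.1 gives $\frac\mu2e_k\le\|g_k\|\le2Le_k$.

*Step 1: The iterates converge.* Each safe round multiplies $\|z-x_*\|$ by at most $1-\mu/(2L)$. Its two points lie within $O(\|z-x_*\|)$ of $x_*$, where $z$ is taken before the update.

In a regular round, $C$ and $H_k$ are bounded and $\theta\le1$, so both points lie within $O(\|g\|)$ of $x_*$. Moreover, $\|g\|$ is at least halved between consecutive regular rounds. Thus $x_k\to x_*$, whether the number of safe rounds is finite or infinite. It follows that

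$$g_k=A(x_k-x_*)+o(e_k),\qquad H_k\to A. \tag{5}$$

*Step 2: The blocks converge.* Every safe round is successful. Consecutive failures double $\theta$ until a safe round occurs. Hence there are infinitely many successes. Each at least halves $\|p\|$, so every request is answered.

In a successful round, the first test in line 7 gives $\|x'-x_*\|+\|x''-x_*\|=O(\|\Delta\|)$. By (5), $g''-g'=A\Delta+o(\|\Delta\|)$. Also $\|\alpha\Delta\|\le\|p\|$, so the norms $\|\alpha\Delta\|$ used for one request sum to at most $2\|u\|$. The $i$-th answer therefore satisfies

$$\|y-Au\|\le o(\|u\|)+L\|u\|/i .$$

Lemma 3.2 gives $C\to C^*$.

*Step 3: The perturbations vanish.* By (3), $\mathrm{Step}(x)=-Z(C,H)g$, where $Z$ is polynomial in $(C,H)$. For $C=C^*$ and $H=A$, Lemma 3.1(b) gives

$$d^{(s+1)}+A^{-1}g=\prod_{j=1}^{s+1}\big(I-\lambda_j^{-1}P(C^*)A\big)A^{-1}g=0 .$$

So $Z(C^*,A)=A^{-1}$. By (5) and Step 2, there are $\eta_\ell\to0$ such that, in regular rounds,

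$$\big\|x'-x_*-\theta\|g\|q\big\|\le\eta_\ell\|g\|,\qquad\|x''-x_*\|=o(\|x'-x_*\|). \tag{6}$$

In particular, $\Delta=-(x'-x_*)+o(\|x'-x_*\|)$, and the first test in line 7 holds for all large $\ell$.

If $\theta\ge4\eta_\ell$, the sine of the angle between $x'-x_*$ and $q$ is at most $1/4$. For large $\ell$, the sine of the angle between $\Delta$ and $q$ is then at most $1/2$, so the round succeeds. Thus $\theta\le\max\{1/\ell,8\eta_\ell\}$ after every late round $\ell$, and $\theta\to0$.

By (6), the error ratios of both iterations of a regular round tend to zero. By line 10, all sufficiently late rounds are regular. □

### C.2 Proof of Proposition 3.1

Decrease $\delta_0$ so that $\mu I\preceq A\pm\delta_0I\preceq LI$. We first make the superlinear convergence uniform over a family of functions. We then pass to two successive limits.

**Step 1: Uniformity on nested classes.** Call $f\in\mathcal F(A,\delta_0)$ *tame* if $\nabla^2f=A$ near its minimizer. We construct tame functions $f_\ell$ and open balls $B_\ell$, centered at their minimizers, such that $\nabla^2f_\ell=A$ on $B_\ell$. Start with $f_0(x)=\frac12x^\top Ax$ and the unit ball. Given $f_{\ell-1}$ and $B_{\ell-1}$, define

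$$\mathcal C_\ell:=\{f\text{ tame}:\ f=f_{\ell-1}\text{ outside }B_{\ell-1},\ \ \|\nabla^2f-A\|\le2^{-\ell}\delta_0\text{ on }B_{\ell-1}\}.$$

This class contains $f_{\ell-1}$. Its members have their minimizers in $B_{\ell-1}$, since their gradients do not vanish elsewhere. For the run on $f$, put

$$R_\ell(f):=\min\big\{1,\ \sup\{e_{k+1}/e_k:\ x_k\in B_{\ell-1},\ e_k>0\}\big\},\qquad\beta_\ell:=\sup_{f\in\mathcal C_\ell}\mathbb E R_\ell(f),$$

with $\sup\emptyset=0$. Choose $f_\ell\in\mathcal C_\ell$ with $\mathbb ER_\ell(f_\ell)\ge\beta_\ell-2^{-\ell}$. For the run on $f_\ell$, the variables

$$R^t:=\min\Big\{1,\ \sup\Big\{\frac{(e_{k+1}-t)_+}{e_k+t}:\ x_k\in B_{\ell-1},\ \min_{i\le k}e_i>t\Big\}\Big\}$$

increase to $R_\ell(f_\ell)$ as $t\downarrow0$. Choose the radius $t\le2^{-\ell}$ of $B_\ell$ so small that $B_\ell\subset B_{\ell-1}$, that $\nabla^2f_\ell=A$ on $B_\ell$, and that $\mathbb ER^t\ge\beta_\ell-2^{1-\ell}$. Then $\mathcal C_{\ell+1}\subset\mathcal C_\ell$.

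For $\ell'>\ell$, the difference $f_{\ell'}-f_\ell$ vanishes outside $B_\ell$ and has Hessian of norm at most $2^{-\ell-1}\delta_0$. Hence $f_\ell$ converges in $C^2$ to a function $f_\infty$ that equals $f_\ell$ outside $B_\ell$. Its minimizer lies in every $B_\ell$, so $f_\infty\in\mathcal F(A,\delta_0)$.

With the same random vectors, the runs on $f_\infty$ and $f_\ell$ agree up to and including the first iterate in $\overline{B_\ell}$. Their minimizers are at distance less than $t$. Thus $R_\ell(f_\infty)\ge R^t$.

On the other hand, any fixed iterate other than the minimizer of $f_\infty$ lies outside $B_{\ell-1}$ for large $\ell$. Superlinear convergence on $f_\infty$ therefore gives $R_\ell(f_\infty)\to0$ almost surely. By bounded convergence, $\beta_\ell\to0$. Fix indices $\ell_1<\ell_2<\cdots$ with

$$\beta_{\ell_i}\le4^{-i-1}/n. \tag{7}$$

**Step 2: Tests at a skipped scale.** Fix a smooth function $\chi$ that equals $1$ on $\|h\|\le1/2$ and $0$ on $\|h\|\ge1$. At stage $j$, let $z$ be the minimizer of $f_{\ell_j}$ and write $h=x-z$. For $|c|\le1$, $1\le\|b\|\le2$, and symmetric $E$ with $\|E\|\le1$, define the test function

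$$\tilde f(x):=f_{\ell_j}(x)+\delta\,\chi(h/\rho)\,(\rho^2c+\rho\,b^\top h)+\tfrac\delta2\,\chi(\Gamma h/\rho)\,h^\top Eh. \tag{8}$$

The added terms have Hessian of norm at most $c_\chi\delta$, where $c_\chi$ depends only on $\chi$. Choose rational numbers $\delta_i\downarrow0$, $i\ge1$, with $c_\chi\delta_i\le2^{-\ell_i}\delta_0$ and $\delta_i<\mu/4$. At stage $j$ we use $\Gamma=\Gamma_j:=2jL/\delta_j$ and $\delta=\delta_i$ with $i\le j$.

Suppose that $\rho$ is smaller than the radius $t$ of $B_{\ell_j}$. The point $h=-\delta_i\rho A^{-1}b$ satisfies $\rho/\Gamma<\|h\|<\rho/2$. In that annulus, $\nabla\tilde f=Ah+\delta_i\rho b$. This point is therefore the minimizer of $\tilde f$, the function $\tilde f$ is tame, and $\tilde f\in\mathcal C_{\ell_i}$.

We now choose $\rho$. Consider the intervals $\big(t(2\Gamma)^{-m-1},\,t(2\Gamma)^{-m}\big]$ for $m\ge1$. The run on $f_{\ell_j}$ is superlinear, so almost surely its errors meet only $o(m)$ of the first $m$ intervals. By bounded convergence, some interval is met with probability at most $1/4$. Let $\rho=\rho_j$ be its right endpoint.

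Let $\kappa$ be the first index with $\|x_\kappa-z\|\le\rho$. With probability at least $3/4$,

$$\|x_\kappa-z\|\le\rho/(2\Gamma). \tag{9}$$

The state $(x_\kappa,\sigma_\kappa)$ is the same for $f_{\ell_j}$ and for all tests (8), and $\omega_\kappa$ is independent of it. Under (9),

$$\tilde f(x_\kappa)=f_{\ell_j}(z)+\rho^2\big(\delta_ic+O(1/\Gamma)\big),\quad\nabla\tilde f(x_\kappa)=\rho\big(\delta_ib+O(1/\Gamma)\big),\quad\nabla^2\tilde f(x_\kappa)=A+\delta_iE, \tag{10}$$

with constants independent of $i$ and $j$.

Let $\Xi=\big(E,(\omega^m,c^m,b^m)_{m\le n}\big)$ have independent components. Take the $\omega^m$ Gaussian and the others uniform on their ranges. Call $\Xi$ *good* for a state if, for all $i\le j$ and $m\le n$, one iteration from that state with random vector $\omega^m$ has error ratio at most $2^{-i}$ on the test $(\delta_i,c^m,b^m,E)$.

By (7) and Markov's inequality, the probability that (9) holds and $\Xi$ is not good for $(x_\kappa,\sigma_\kappa)$ is at most $\sum_in2^i\beta_{\ell_i}\le1/4$. By Fubini's theorem, there is a deterministic state $(x^j,\sigma^j)$ that satisfies (9) and

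$$\mathbb P\big(\Xi\text{ is good for }(x^j,\sigma^j)\big)\ge1/2. \tag{11}$$

**Step 3: Limiting equations for the step rule.** We may assume that $v_1,\dots,v_s$ are orthonormal. Indeed, replace each query by its normalized component orthogonal to the earlier ones, or by another orthogonal unit vector if that component vanishes. The original answer can be recovered by linearity.

By Gram–Schmidt, complete $v_t$ to an orthonormal basis $Q_t\in\mathbb R^{n\times(n-t+1)}$ of $\{v_1,\dots,v_{t-1}\}^\perp$, with first column $v_t$. For a symmetric Hessian $H$, put $a_t:=Q_t^\top Hv_t$. These reduced answers suffice, because

$$Hv_t=Q_ta_t+\sum_{l<t}\big((Hv_l)^\top v_t\big)v_l. \tag{12}$$

Given $\pi=(\sigma,\varphi,\rho)\in\mathbb R^{M+2}$ with $\rho>0$, and $\xi=(\omega,c',b')$, run the step rule with value $\varphi+\rho^2c'$ and gradient $\rho b'$. Each entry of $Q_t$ is then a semialgebraic function $\psi(\pi,X)$, where $X=(\xi,a_1,\dots,a_{t-1})$. The same holds for each entry of the rescaled step $d/\rho$, with $t=s+1$. By the Tarski–Seidenberg theorem, each graph is described by the signs of finitely many polynomials over $F$.

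Fix $\pi$ and $\psi$. Let $p_\pi(X,Y)$ be the product of those describing polynomials that do not vanish identically at this $\pi$. Then

$$p_\pi\big(X,\psi(\pi,X)\big)=0\quad\text{for all }X .$$

Otherwise all the signs would be constant near a point of the graph of $\psi(\pi,\cdot)$, and this graph would contain an open set. Scale $p_\pi$ so that its coefficient vector has norm one.

Put $\pi^j=(\sigma^j,\min f_{\ell_j},\rho_j)$. Pass to a subsequence of stages along which, for every $\psi$, the set of factors is constant and $p_{\pi^j}$ converges to a nonzero polynomial $\bar p_\psi$. Let $F'$ be generated over $F$ by the coefficients of all the $\bar p_\psi$. These coefficients are standard parts of elements algebraic over $F(\pi)$, where $\pi\in{}^*\mathbb R^{M+2}$ is now the class of $(\pi^j)$. Lemma B.1 gives

$$\operatorname{trdeg}(F'/F)\le M+2. \tag{13}$$

By (11), with probability at least $1/2$ the tuple $\Xi$ is good at infinitely many stages of the subsequence. Almost surely its coordinates are algebraically independent over the countable field $F'(A)$. Fix $\Xi$ with both properties. In particular, $b^1,\dots,b^n$ is a basis.

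Fix $i$ and $m$, and let $j\to\infty$ through the good stages. The $Q_t$ and $a_t$ are bounded, and goodness bounds $d/\rho$. Take a subsequence along which they converge. Keep the names $Q_t,v_t,a_t$ for the limits, and write $\bar d$ for the limit of $d/\rho$. By (9) and (10), the limits satisfy

$$\xi=(\omega^m,\delta_ic^m,\delta_ib^m),\qquad a_t=Q_t^\top(A+\delta_iE)v_t,\qquad\|\bar d+\delta_iA^{-1}b^m\|\le2^{-i}\delta_i\|A^{-1}b^m\|. \tag{14}$$

The orthogonality relations persist. Moreover, each entry $Y$ of $Q_t$, and each entry of $\bar d$ when $t=s+1$, satisfies its limiting equation

$$\bar p_\psi(\xi,a_1,\dots,a_{t-1},Y)=0. \tag{15}$$

**Step 4: The limiting equations are nontrivial.** We claim that the coordinates of $(\xi,a_1,\dots,a_t)$ are algebraically independent over $F'$ for every $t\le s$. Put $H=A+\delta_iE$. By the choice of $\Xi$, the coordinates of $(\xi,H)$ are algebraically independent over $F'$. This proves the case $t=0$.

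Assume the claim for $t-1$. The equations (15) for $Q_1,\dots,Q_t$ are then nonzero polynomials in $Y$. So these matrices are algebraic over $F'(\xi,a_1,\dots,a_{t-1})$.

Let $W$ consist of the last $n-t$ columns of $Q_t$. By (12), $H$ is a polynomial in $Q_1,\dots,Q_t$, $a_1,\dots,a_t$ and $W^\top HW$. The vectors $a_1,\dots,a_t$ and the symmetric matrix $W^\top HW$ have

$$\sum_{l=1}^t(n-l+1)+\frac{(n-t)(n-t+1)}2=N$$

coordinates in total. Thus $H$ is algebraic over the extension of $F'(\xi)$ by these $N$ numbers. Since $H$ has transcendence degree $N$ over $F'(\xi)$, they are algebraically independent over $F'(\xi)$. This proves the claim. Consequently, every equation (15) is a nonzero polynomial in $Y$.

**Step 5: The second limit.** Put $K_0:=F'(\Xi)$. For each $m$, regard the objects in (14) as sequences in $i$, and pass to their classes in ${}^*\mathbb R$. The class $\delta$ of $(\delta_i)$ is a nonzero infinitesimal. Put $H=A+\delta E$ and $v_{s+1}=-\bar d/\delta$. By (14), $\operatorname{st}v_{s+1}=A^{-1}b^m$.

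The polynomials $\bar p_\psi$ do not depend on $i$. Hence the equations (15) hold in ${}^*\mathbb R$ and remain nontrivial there. Since $a_t=Q_t^\top Hv_t$, induction on $t$ shows that $Q_t$ is algebraic over $K_0(\delta,Hv_1,\dots,Hv_{t-1})$. The same holds for $v_{s+1}$ with $t=s+1$. Thus $A$ is $s$-solvable over $K_0$.

Finally, $\Xi$ is algebraically independent over $F'(A)$, and $A$ is generic. By (13),

$$\operatorname{trdeg}(K_0(A)/K_0)=\operatorname{trdeg}(F'(A)/F')\ge N-M-2 .\qquad\square$$

### C.3 Proof of Proposition 3.2

We maintain real orthonormal vectors $q_1,\dots,q_u$ and a field $K$ with $K_0\subset K\subset\mathbb R$. The field contains the entries of $q_i$ and $Aq_i$ for all $i\le u$. Initially $u=0$ and $K=K_0$. While $u<n$, we extend these data as follows.

**Step 1: Run the solver until its solution is exposed.** Choose $b=b^m$ such that $x:=A^{-1}b\notin\operatorname{span}(q_1,\dots,q_u)$, and take the vectors $v_t$ from Definition 3.2. Put $\hat q_i=q_i$ for $i\le u$. Continue Gram–Schmidt over ${}^*\mathbb R$ with $v_1,v_2,\dots$, skipping dependent vectors. This produces unit vectors $\hat q_{u+1},\hat q_{u+2},\dots$. Their standard parts $q_i:=\operatorname{st}\hat q_i$ extend the real orthonormal system.

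Stop at the first index $u'$ with $x\in\operatorname{span}(q_1,\dots,q_{u'})$. Such an index exists. Indeed, once $v_{s+1}$ has been processed, it is a combination of the $\hat q_i$ with finite coefficients, and $\operatorname{st}v_{s+1}=x$. Hence

$$u<u'\le u+s+1 .$$

**Step 2: Count all products except the last.** For $u\le i<u'$, let $\mathcal L_i$ be the algebraic closure in ${}^*\mathbb R$ of $K(\delta,H\hat q_{u+1},\dots,H\hat q_i)$. Note that $\mathcal L_u$ contains $Hq_l=Aq_l+\delta Eq_l$ for $l\le u$.

We check by induction along the Gram–Schmidt process that $\hat q_{i+1}$ has entries in $\mathcal L_i$. Suppose that $v_t$ is processed when the current system is $\hat q_1,\dots,\hat q_i$. Each earlier $v_l$ is a combination of these vectors with coefficients in $\mathcal L_i$. Hence $Hv_l$ has entries in $\mathcal L_i$. By Definition 3.2, so does $v_t$, and so does the unit vector that it produces, if any.

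For $u<i<u'$, symmetry gives $i-1$ independent linear equations over $\mathcal L_{i-1}$ for the vector $H\hat q_i$:

$$\hat q_l^\top(H\hat q_i)=(H\hat q_l)^\top\hat q_i,\qquad l<i .$$

Therefore $\operatorname{trdeg}(\mathcal L_i/\mathcal L_{i-1})\le n-i+1$. By Lemma B.1, the field $\widetilde K:=\operatorname{st}\mathcal L_{u'-1}$ satisfies

$$\operatorname{trdeg}(\widetilde K/K)\le\sum_{i=u+1}^{u'-1}(n-i+1).$$

It contains $q_i$ for $i\le u'$, and $Aq_i=\operatorname{st}(H\hat q_i)$ for $i<u'$.

**Step 3: Recover the last product from one scalar.** Put $U=[q_1,\dots,q_{u'-1}]$ and write $x=Uw+\alpha q_{u'}$. Minimality of $u'$ gives $\alpha\ne0$. Since $Ax=b$ and $U^\top AU\succ0$,

$$w=(U^\top AU)^{-1}\big(U^\top b-\alpha(AU)^\top q_{u'}\big),\qquad Aq_{u'}=(b-AUw)/\alpha .$$

So $K':=\widetilde K(\alpha)$ contains $Aq_{u'}$, and

$$\operatorname{trdeg}(K'/K)\le\sum_{i=u+1}^{u'}(n-i+1)-(n-u'). \tag{16}$$

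Replace $(u,K)$ by $(u',K')$ and repeat.

The successive values $u_1<\dots<u_J=n$ satisfy $u_j\le j(s+1)$. The final field contains an orthonormal basis and its image under $A$, so it contains $A$. Summing (16) gives

$$\operatorname{trdeg}(K_0(A)/K_0)\le N-\sum_{j=1}^J(n-u_j)\le N-\sum_{j\ge1}\big(n-j(s+1)\big)_+=N-\tau .\qquad\square$$
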